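\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\px}{\mathbb{P}_x}
\newcommand{\pg}{\mathbb{P}_g}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\bf Sharp Guarantees for GAN Training with\\Multiple Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator trained against $K$ discriminators, each seeing a random $m$-dimensional projection of data in $\R^d$, is tested on only finitely many marginals. Neyshabur, Bhojanapalli and Chakrabarti bound its pointwise density error by $O(K^{-1/(d-m)})$ when the error is Lipschitz and these marginals match exactly. In this work, we remove the assumption of exact matching. With high probability, every generator whose objective is within $\varepsilon$ of the optimum, and whose error has H\"older smoothness $s$, has pointwise error $O(K^{-s/(d-m)}+\varepsilon^{s/(2s+2d)})$. No choice of projections improves either term. For bounded densities we determine the worst-case error, up to constants, for all $K$ and $\varepsilon$ and in every $L^p$ norm. Random projections are as good as the best ones exactly when $p>2+(d-m)/s$. For all other $p$, including total variation, they lose a logarithmic factor, which we identify.
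\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) learns a distribution by playing against a discriminator that tries to tell generated samples from real ones \citep{gan}. In high dimensions the discriminator often wins too easily. \citet{nbc} proposed to replace it by $K$ weaker discriminators, each restricted to a fixed random projection of the data.

Their consistency guarantee has two parts. The objective is minimized precisely when all $K$ projected distributions are correct (their Theorem~3.1). In that case, if both densities live in a ball of radius $B$ and their difference is $L$-Lipschitz, they differ by $O(BLK^{-1/(d-m)})$ at every point (their Theorem~A.2).

This says nothing about a generator that is only close to optimal, and the gap is a real one. Under exact matching, one needs certain random linear systems to be invertible. Under approximate matching, one needs them to be well conditioned, and random subspaces leave holes in frequency space where a large error can hide. Since the generator is trained after the projections are drawn, a guarantee must also cover errors that are adapted to these holes.

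We determine how the density error depends jointly on the number of projections and on the excess objective. The main tool is a sampling inequality for band-limited functions on a union of random subspaces, which needs no logarithmic oversampling. Every rate in our two theorems comes with a matching lower bound.

\subsection{Related Work}

\citet{sauer} extend the characterization of the optimum to other feature maps. For exact matching, the closest quantitative results concern the dual problem of approximation by ridge functions. The order $K^{-s/(d-m)}$ for suitably chosen projections is due to \citet{maiorov} for $m=1$ and to \citet{gssv} for general $m$. Related algebraic bounds for generic subspaces appear in \citet{hht} and in arXiv:2612.24661. We therefore do not claim this exponent as new. Our contribution is the sharp joint dependence on $K$ and $\varepsilon$ for random projections, which these results do not address.

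Approximate matching is well studied when a continuum of directions is available. Recent work compares Wasserstein distances with their projected versions \citep{bg,nws,tm,zighem}. For finitely many directions, \citet{natterer} gives $L^2$ estimates for well-spread deterministic angles in the plane. \citet{bubba} treat random angles for a fixed unknown, whereas our bounds are uniform over unknowns chosen after the draw. Standard sampling inequalities for independent random points oversample by a logarithm \citep{bassg,fhju}.

\citet{ks} showed that random point evaluations of Sobolev functions are optimal in some norms and lose a logarithm in others. We borrow their idea of attaching a smallest well-sampled cube to each location and then applying H\"older's inequality. Here the samples are whole subspaces, and a hole costs exponentially in its radius. Our local estimate follows the Remez-type arguments of \citet{kov} and \citet{yomdin}, localized with the maximal function of \citet{peetre}.

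\section{The Objective with Multiple Random Projections}

Let $1\le m<d$, and write $c=d-m$ for the codimension. Let $\px$ and $\pg$ be the densities of the data and of the generator, and let $R=\px-\pg$ be the residual. For matrices $W=(W_1,\dots,W_K)$ in $\R^{d\times m}$ of rank $m$, the $k$th discriminator maximizes
\[
V_k(D)=\E_{x\sim\px}\log D(W_k^Tx)+\E_{x\sim\pg}\log\big(1-D(W_k^Tx)\big).
\]
The constant discriminator $1/2$ attains $-\log4$. The \emph{excess objective} is
\[
\Delta=\frac1K\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\sup_D V_k(D)+\log 4 .
\]
Each $\Delta_k$ is twice the Jensen--Shannon divergence between the $k$th marginals, so $\Delta=0$ means exact matching. It depends on $W_k$ only through the column space $E_k$. We call $W$ \emph{Gaussian} if all its entries are independent standard normals. The $E_k$ are then independent and uniformly distributed.

\paragraph{Def:} Write $s>0$ as $i+\sigma$ with $i$ an integer and $0<\sigma\le1$. Then $[R]_s$ is the largest $\sigma$-H\"older constant on $\R^d$ of a partial derivative of $R$ of order $i$. In particular, $[R]_1$ is the Lipschitz constant.

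\medskip
Throughout, $K\ge2$, $\ball_r$ is the ball of radius $r$ about the origin, and $A>0$ is an arbitrary fixed exponent. The letters $a,C$ denote positive constants that may change from line to line. They may depend on $d,s,A$ and on the parameters $p,H$ below, but not on $K$, $\varepsilon$, $W$ or the densities. The symbol $\asymp$ means equality up to such constants.

\section{Motivation and Guarantees}

\textbf{Stability.} A small excess objective should force a small density error. Our first theorem shows this under the support and smoothness assumptions of \citet{nbc}. Their bound is the case $s=1$, $\Delta=0$.

\begin{theorem}\label{thm:main}
Let $W$ be Gaussian. With probability at least $1-K^{-A}$, every pair of densities supported in a ball of radius $B$, with $L=[R]_s<\infty$, satisfies
\begin{equation}\label{eq:main}
\|R\|_\infty\le C\Big(LB^sK^{-s/c}+L^{\frac d{s+d}}\Delta^{\frac s{2s+2d}}\Big).
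\end{equation}
Conversely, for every $W$ and every $\varepsilon\in[0,1]$, some pair of densities on $\ball_1$ has $[R]_s\le1$, $\Delta\le\varepsilon$ and $\|R\|_\infty\ge a\big(K^{-s/c}+\varepsilon^{s/(2s+2d)}\big)$.
\end{theorem}

The proof of \eqref{eq:main} uses only discriminators of the form $\frac12(1+\tau\cos(\omega\cdot y+\phi))$ with $|\tau|\le\frac12$. So \eqref{eq:main} remains true if $\Delta$ is computed over any class that contains them.

\textbf{Optimality.} We next ask whether carefully chosen projections can beat random ones in other norms. For bounded densities we give a complete answer. Fix $H\ge2/\vol(\ball_1)$ and $1\le p\le\infty$, and define the worst-case error
\[
\err_p(W,\varepsilon)=\sup\big\{\|R\|_p:\ \px,\pg\le H\text{ supported in }\ball_1,\ [R]_s\le1,\ \Delta\le\varepsilon\big\}.
\]
Put
\[
p_*=2+\frac cs,\quad \alpha_p=\min\Big\{\frac s{2s+c},\ \frac{s+d/p}{2s+d+c}\Big\},\quad T=\Big(\frac K{\log K}\Big)^{1/c},\quad N=\varepsilon^{-\frac1{2s+c}} .
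\]
The first entry of the minimum is attained exactly when $p\le p_*$.

\begin{theorem}\label{thm:lp}
Each of the following holds simultaneously for all $\varepsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] Every $W$ has $\err_p(W,\varepsilon)\ge a(K^{-s/c}+\varepsilon^{\alpha_p})$. For each $K$, one deterministic $W$ attains this order for all $p$.
\item[(b)] If $p>p_*$ and $W$ is Gaussian, then with probability at least $1-K^{-A}$,
\[
\err_p(W,\varepsilon)\asymp K^{-s/c}+\varepsilon^{\alpha_p}.
\]
\item[(c)] If $p\le p_*$ and $W$ is Gaussian, then with probability at least $1-K^{-A}$,
\[
\err_p(W,\varepsilon)\asymp K^{-s/c}+\big(T\log(1+N/T)\big)^{-s},
\]
where the last term is zero for $\varepsilon=0$.
\end{enumerate}
\end{theorem}

Part (c) has three regimes. For $N\le T$ the error has the optimal order $\varepsilon^{s/(2s+c)}$. It then decreases only logarithmically with $\varepsilon$, until it reaches the floor $K^{-s/c}$. At $N=K^{1/c}$, random projections are worse than the best ones by a factor of order $(\log K)^{s/c}/(\log\log K)^s$ as $K\to\infty$. The threshold in (b) is therefore exact.

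\textbf{Consistency.} The constants above depend on the dimension. For completeness, we record that standard polynomial tools make the original case almost sure and explicit.

\begin{proposition}\label{prop:exact}
For Gaussian $W$, almost surely, every pair of densities supported in a ball of radius $B$ with $\Delta=0$ satisfies $\|R\|_\infty\le200\,(d/c)\,B\,[R]_1\,K^{-1/c}$. The factor $200\,d/c$ cannot be replaced by an absolute constant.
\end{proposition}

All three results are proved in the supplementary material. None of the proofs relies on the earlier consistency bound.

\section{Conclusion}

We have found the worst-case density error that $K$ projected discriminators can certify at a given value of the objective. Random projections are optimal for the pointwise error and slightly suboptimal for total variation. These results concern the population objective, and we have not tracked how the constants in the two theorems grow with $d$.

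The results also do not extend to the convolutional projections in the experiments of \citet{nbc}. There $W_k$ is linear in $192$ filter entries, $m=1024$ and $d=12288$. All the subspaces lie in a cone that is a polynomial image of $\R^{192+1024}$, so a nonzero homogeneous polynomial $P$ vanishes on all of them. For a smooth bump $\psi$, the residual $P(\partial)\psi$ then has zero marginals for every filter. A guarantee for that architecture needs further assumptions on the densities.

\clearpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Theory}

Write $f(\xi)=\int R(x)e^{-i\xi\cdot x}dx$ and $\br\xi=1+|\xi|$. The restriction of $f$ to a subspace $E$ is the Fourier transform of the marginal $R_E$. For a unit vector $\theta$ and a uniform $m$-dimensional subspace $E$, the variable $\dist(\theta,E)^2$ has law $\mathrm{Beta}(c/2,m/2)$. Hence
\begin{equation}\label{eq:slab}
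a\tau^c\le\Pr\big(\dist(\theta,E)\le\tau\big)\le C\tau^c\qquad(0<\tau\le1).
\end{equation}
The law is the same when $E$ is fixed and $\theta$ is uniform.

If $R$ is supported in $\ball_1$, Taylor expansion from a point outside the support gives the \emph{trivial bound} $\|R\|_\infty\le C[R]_s$. For bounded $K$ it implies the upper bounds in both theorems, and the lower bound in Theorem~\ref{thm:lp}(c) then follows from that in (a). In proving those statements we may therefore assume that $K$ is large.

Besides textbook results, we use two facts about a nonzero real polynomial $P$ of degree at most $\ell$ on $\R^d$.
\begin{itemize}
\item \citep{wongkew} The points of a ball of radius $r$ that lie within distance $\delta$ of $\{P=0\}$ have volume at most $C_d\sum_{i=1}^d(\ell\delta)^ir^{d-i}$.
\item \citep{brud} If $I$ is a convex body and $S\subset I$ has positive measure, then $\sup_I|P|\le(4d\vol I/\vol S)^\ell\sup_S|P|$.
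\end{itemize}

\subsection*{Stability}

We first relate the objective to $f$.

\begin{lemma}\label{lem:obj}
Let $E=E_k$, and let $\Pi_E$ be the marginal of $\px+\pg$ on $E$. Then
\[
\Delta_k\ge\frac18\sup_E|f|^2,\qquad \frac14\int_E\frac{R_E^2}{\Pi_E}\le\Delta_k\le\int_E\frac{R_E^2}{\Pi_E}.
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:obj}.}
Take $D=(1+g)/2$ with $|g|\le\frac12$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we have $\Delta_k\ge\int gR_E-\int g^2\Pi_E$. For $\xi\in E$, the choice $g(y)=\frac14|f(\xi)|\cos(\xi\cdot y+\phi)$ with a suitable phase gives $\Delta_k\ge(\frac14-\frac2{16})|f(\xi)|^2$. The choice $g=R_E/(2\Pi_E)$ gives the second bound. Finally, $\Delta_k$ is the sum of the Kullback--Leibler divergences of the two marginals from $\Pi_E/2$, and each is at most the corresponding $\chi^2$ divergence. \qed

\paragraph{Def:} For $u\in\Z^d$, the \emph{cell} $Q_u$ is $u+[-\frac12,\frac12]^d$, and $F(u)=\max_{Q_u}|f|$. For an integer $j\ge1$, the \emph{block} $\Lambda(w,j)$ is $\{u\in\Z^d:|u-w|_\infty\le j\}$. We fix $b=s+d$ and $M=(b+3)d$.

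\medskip
Near an approximate peak of $F$, the function $f$ cannot be very small in half of the cells.

\begin{lemma}\label{lem:local}
There are $\rho=\rho(d)\in(0,1)$ and an integer $j_0=j_0(d,M)\ge2$ with the following property. Let $R$ be integrable and supported in $\ball_\rho$, and suppose that $F(u)\le F(w)\br{u-w}^M$ for all $u$. If $j\ge j_0$ and $U\subset\Lambda(w,j)$ contains at least half of the block, then
\[
F(w)\le(32d)^j\max_{u\in U}\min_{Q_u}|f| .
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:local}.}
Let $I$ be the union of the cells of the block. It is a cube contained in $w+\ball_{2\sqrt d\,j}$.

We claim that for some $\eta=\eta(d)\in(0,1)$ the following holds. If a complex polynomial $P$ of degree at most $\eta j$ satisfies $|P|\le y$ at some point of each $Q_u$, $u\in U$, then
\begin{equation}\label{eq:remez}
\sup_I|P|\le(16d)^{\eta j}y .
\end{equation}
Indeed, suppose that $|P|\le y$ holds somewhere but not everywhere in a cell. Then the real polynomial $|P|^2-y^2$ is nonzero, and the cell lies within $\sqrt d$ of its zero set. By Wongkew's bound, such cells have total volume at most $C_d\,\eta j^d$, which is at most $\frac14\vol I$ for small $\eta$. Thus $|P|\le y$ on at least a quarter of $I$. The Brudnyi--Ganzburg inequality for $|P|^2$ gives \eqref{eq:remez}.

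Put $r_0=16de^2$ and $\rho=\eta/(6\sqrt d\,r_0)$. Choose a smooth $\chi$ supported in $\ball_{2\rho}$ and equal to $1$ on $\ball_\rho$. As $R=\chi R$, for $\zeta\in\mathbb C^d$ we have
\[
f(\zeta)=(2\pi)^{-d}\int_{\R^d}f(\xi)\widehat\chi(\zeta-\xi)\,d\xi,\qquad|\widehat\chi(\zeta)|\le C\br\zeta^{-M-d-1}e^{2\rho|\mathrm{Im}\,\zeta|}.
\]
By hypothesis $|f(w+\xi)|\le CF(w)\br\xi^M$ for real $\xi$. Therefore
\[
|f(w+\zeta)|\le CF(w)\br\zeta^Me^{2\rho|\zeta|}\le C_0F(w)e^{3\rho|\zeta|},\qquad C_0=C_0(d,M).
\]
Let $P$ be the Taylor polynomial of $f$ at $w$ of degree $\lfloor\eta j\rfloor$. For $w+v\in I$, apply Cauchy's estimates to $z\mapsto f(w+zv)$ on the circle $|z|=r_0$. This gives
\[
\delta:=\sup_I|f-P|\le2C_0F(w)e^{6\rho\sqrt d\,r_0j}r_0^{-\eta j}=2C_0F(w)(16de)^{-\eta j}.
\]
Let $y_0=\max_{u\in U}\min_{Q_u}|f|$. Using \eqref{eq:remez} with $y=y_0+\delta$,
\[
F(w)\le(16d)^{\eta j}(y_0+\delta)+\delta\le(16d)^{\eta j}y_0+4C_0e^{-\eta j}F(w).
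\]
It remains to choose $j_0$ with $4C_0e^{-\eta j_0}\le\frac12$. \qed

\medskip
Next we show that random subspaces meet half of the cells of most blocks many times. If $j\le j_0\br w$, then every $u\in\Lambda(w,j)$ has $|u|\le C\br w$. By \eqref{eq:slab}, a uniform subspace meets $Q_u$ with probability at least $\pi_w=a_0\br w^{-c}$, for a constant $a_0=a_0(d,j_0)>0$.

\paragraph{Def:} The pair $(w,j)$ is \emph{good} if at least half of the cells of $\Lambda(w,j)$ are each met by at least $\mu_w=K\pi_w/16$ of the subspaces $E_k$. Otherwise it is \emph{bad}. Let $j(w)$ be the least $j\ge j_0$ for which $(w,j)$ is good.

\begin{lemma}\label{lem:geom}
For each $\beta\ge1$ there is $\kappa_0\in(0,1)$ such that the following holds, with $n_*=\kappa_0K^{1/c}$ and with constants that may also depend on $\beta$. For large $K$ and Gaussian $W$, with probability at least $1-K^{-A-1}$,
\begin{align}
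j(w)&\le\min\{j_0\br w,\ C(1+|w|/T)\}&&\text{for all }|w|\le n_*,\label{eq:jmax}\\
\sum_{|w|\le r}e^{\beta j(w)}&\le Cr^d&&\text{for all }1\le r\le n_*.\label{eq:javg}
\end{align}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:geom}.}
For $|w|\le n_*$ we have $K\br w^{-c}\ge\lambda:=(2\kappa_0)^{-c}$. In particular $\mu_w\ge1$ if $\kappa_0$ is small.

\emph{One block.} Fix such a $w$ and $j_0\le j\le j_0\br w$. The block has $J=(2j+1)^d$ cells, and any subspace meets at most $J'=C_dj^m$ of them. Reveal the subspaces in order. Call a cell \emph{open} while it has been met fewer than $\mu_w$ times, and let $X_k$ count the open cells that $E_k$ meets. Always
\[
\sum_kX_k\le\lceil\mu_w\rceil J\le K\pi_wJ/8 .
\]
Let $O_k$ be the event that more than half of the cells are open after $k$ steps. These events decrease, and $O_K$ says that $(w,j)$ is bad. On $O_{k-1}$, the conditional mean of $X_k$ given the past is at least $\pi_wJ/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X_k/J'}$ is then at most $e^{-\pi_wJ/(4J')}$. By induction,
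\[
\E\big[1_{O_K}e^{-\sum_kX_k/J'}\big]\le e^{-K\pi_wJ/(4J')}.
\]
The last two displays give
\begin{equation}\label{eq:bad}
\Pr\big((w,j)\text{ is bad}\big)\le e^{-K\pi_wJ/(8J')}\le\exp\big(-\gamma K(j/\br w)^c\big),
\end{equation}
where $\gamma>0$ does not depend on $\kappa_0$.

\emph{The worst block.} Choose $C_1$ with $\gamma C_1^c=A+d+2$, and set $j^+(w)=\max\{j_0,\lceil C_1\br w/T\rceil\}$. For large $K$ we have $j^+(w)\le j_0\br w$. There are at most $CK^d$ points $w$ to consider. By \eqref{eq:bad}, all the pairs $(w,j^+(w))$ are good, except with probability $CK^{-A-2}$. This proves \eqref{eq:jmax}. Note also that
\[
j^+(w)\le j_K:=j_0+1+2C_1\kappa_0\log K .
\]

\emph{The average block.} For $r\le T$, \eqref{eq:javg} follows from \eqref{eq:jmax}. For integers $T\le r\le n_*+1$ and $j_0\le j\le j_K$, let $Z_{r,j}$ count the $w$ such that $|w|\le\min(r,n_*)$, $j\le j^+(w)$ and $(w,j)$ is bad. By \eqref{eq:bad}, $\E Z_{r,j}\le Cr^de^{-\gamma\lambda j}$.

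Replacing one subspace affects only those $w$ within distance $Cj$ of the old or the new subspace. It therefore changes $Z_{r,j}$ by at most
\[
Cr^mj^c\le Cr^d(\log K)^{c+1}/K .
\]
McDiarmid's inequality gives
\[
\Pr\big(Z_{r,j}>\E Z_{r,j}+r^dK^{-1/3}\big)\le\exp\big(-aK^{1/3}/(\log K)^{2c+2}\big).
\]
Summed over $r$ and $j$, these probabilities are below $K^{-A-2}$ for large $K$. If $j(w)=j+1>j_0$, then $(w,j)$ is bad. Outside the exceptional events we therefore get
\[
\sum_{|w|\le\min(r,n_*)}e^{\beta j(w)}\le Cr^d+Cr^d\sum_{j\le j_K}e^{\beta j}\big(e^{-\gamma\lambda j}+K^{-1/3}\big).
\]
This is at most $Cr^d$ once $\kappa_0$ is so small that $\gamma\lambda\ge\beta+1$ and $2\beta C_1\kappa_0\le\frac13$. Rounding up handles non-integer $r$. \qed

\medskip
We can now state the sampling inequality. The values of $f$ on the subspaces enter through
\[
\Gamma(u)^2=\frac1K\sum_{k=1}^K\sup_{Q_u\cap E_k}|f|^2,\qquad S_n^2=\sum_{u\in\Z^d}(1+|u|/n)^{-d}\,\Gamma(u)^2,
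\]
where an empty supremum is zero.

\begin{proposition}\label{prop:samp}
Fix $1\le t<2$, and allow constants to depend on $t$. There is $\kappa\in(0,1)$ such that, for large $K$ and Gaussian $W$, the following holds with probability at least $1-K^{-A-1}$. For all integrable $R$ supported in $\ball_\rho$ and all $1\le n\le\kappa K^{1/c}$,
\begin{align}
\|\br\xi^{-c/2}f\|_{L^2(\ball_n)}&\le Ce^{Cn/T}S_n+Cn^{-b}\|R\|_1,\label{eq:s2}\\
\|\br\xi^{-c/2}f\|_{L^t(\ball_n)}&\le Cn^{d/t-d/2}S_n+CK^{-b}\|R\|_1.\label{eq:st}
\end{align}
There is also a deterministic $W$, independent of $t$, for which both bounds hold and the factor $e^{Cn/T}$ can be omitted.
\end{proposition}

\paragraph{Proof of Proposition~\ref{prop:samp}.}
Let $\beta_0=\log(32d)+d+2$. Work on the event of Lemma~\ref{lem:geom} with $\beta=\beta_0/(\frac1t-\frac12)$, and put $\kappa=\kappa_0/(2d)$. For $|w|\le n_*$ define
\[
X(w)=j(w)^{-\frac{d+2}2}\max_{\Lambda(w,j(w))}\Gamma,\qquad Y(w)=(32d)^{j(w)}\max_{\Lambda(w,j(w))}\Gamma\le e^{\beta_0j(w)}X(w).
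\]
Let $1\le r\le n_*$. By \eqref{eq:jmax}, the blocks with $|w|\le r$ lie in $\ball_{Cr}$. Each $u$ belongs to $(2j+1)^d$ blocks of radius $j$. Grouping the $w$ by the value of $j(w)$ gives
\[
\sum_{|w|\le r}X(w)^2\le\sum_{j\ge1}\frac{(2j+1)^d}{j^{d+2}}\sum_{|u|\le Cr}\Gamma(u)^2\le CS_r^2 .
\]
Combining this first with \eqref{eq:jmax}, and then with \eqref{eq:javg} and H\"older's inequality, we obtain
\begin{equation}\label{eq:Y}
\|Y\|_{\ell^2(|w|\le r)}\le Ce^{Cr/T}S_r,\qquad\|Y\|_{\ell^t(|w|\le r)}\le Cr^{d/t-d/2}S_r .
\end{equation}

It suffices to bound the $\ell^2$ and $\ell^t$ norms of $\widetilde F(z)=\br z^{-c/2}F(z)$ over lattice points $|z|\le dn$. For each such $z$, choose $w=w(z)\in\Z^d$ maximizing $F(w)\br{w-z}^{-M}$. A maximizer exists because $F\le\|R\|_1$. Since $\br{u-z}\le\br{u-w}\br{w-z}$, it satisfies
\[
F(z)\le F(w)\br{w-z}^{-M},\qquad F(u)\le F(w)\br{u-w}^M\quad\text{for all }u.
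\]
Suppose $|w|\le n_*$. A cell met by at least $\mu_w$ subspaces has
\[
\min_{Q_u}|f|^2\le K\Gamma(u)^2/\mu_w=C\br w^c\,\Gamma(u)^2 .
\]
Lemma~\ref{lem:local} thus gives $F(w)\le C\br w^{c/2}Y(w)$. As $M-c/2\ge2d$, it follows that
\begin{equation}\label{eq:point}
\widetilde F(z)\le C\br{z-w}^{-2d}\,Y(w).
\end{equation}

First consider the $z$ with $|w(z)|\le2dn$, and note that $2dn\le n_*$. Summing \eqref{eq:point} over $z$ for each fixed $w$ bounds their contribution to either norm by $C$ times the same norm of $Y$ on $|w|\le2dn$. Now use \eqref{eq:Y} and the inequality $S_r\le(r/n)^{d/2}S_n$, valid for $r\ge n$. This yields the first terms of \eqref{eq:s2} and \eqref{eq:st}.

All other $z$ have $|w-z|\ge|w|/2\ge n$, so $\widetilde F(z)\le n^{-M}\|R\|_1$. There are at most $Cn^d$ of them, which proves \eqref{eq:s2}.

For \eqref{eq:st} we split these $z$ into two groups. If $2dn<|w|\le n_*$, the second bound in \eqref{eq:Y} with $r=|w|$ gives $Y(w)\le C|w|^dS_n$. Then $\widetilde F(z)\le Cn^{-d}S_n$ by \eqref{eq:point}, and this group is absorbed in the first term. If $|w|>n_*$, then $\widetilde F(z)\le Cn_*^{-M}\|R\|_1$. This group contributes at most $Cn_*^{d-M}\|R\|_1\le CK^{-b}\|R\|_1$.

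\emph{The deterministic choice.} Fix a subspace $V$ of dimension $m-1$. The unit sphere of $V^\perp$ has dimension $c$. Let $v_1,\dots,v_K$ be a $CK^{-1/c}$-net of it, and put $E_k=V\oplus\R v_k$. By comparing volumes, a cap of radius $\tau\in[2CK^{-1/c},1]$ contains at least $aK\tau^c$ of the $v_k$.

Let $u\in\Lambda(w,j_0)$ have component $u'$ in $V^\perp$. Then $E_k$ meets $Q_u$ whenever $u'=0$ or $|v_k-u'/|u'||\le a/\br w$. After decreasing $a_0$ and $\kappa_0$, we conclude that $j(w)=j_0$ for all $|w|\le n_*$. The argument above then applies with no exponential factor in \eqref{eq:Y}. \qed

\medskip
To return from $f$ to $R$, fix a smooth even function $\varphi$ that is supported in $\ball_1$ and equals $1$ on $\ball_{1/2}$. Let $R_{\le n}$ have Fourier transform $\varphi(\xi/n)f(\xi)$. The corresponding convolution kernel has integral $1$ and vanishing higher moments, so Taylor's formula gives
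\begin{equation}\label{eq:jackson}
\|R-R_{\le n}\|_\infty\le C[R]_s\,n^{-s}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:main}, upper bound.}
Translating or dilating both densities preserves $\Delta$ and the form of \eqref{eq:main}. We may therefore assume that they are supported in $\ball_\rho$. For $r\ge1$, a subspace meets at most $Cr^m$ cells with $|u|\le r$. Since $d>m$, Lemma~\ref{lem:obj} gives $S_n^2\le Cn^m\Delta$.

Apply \eqref{eq:st} with $t=1$, together with \eqref{eq:jackson} and $\|R\|_1\le CL$. For $1\le n\le\kappa K^{1/c}$,
\[
\|R\|_\infty\le CLn^{-s}+Cn^{c/2}\big(n^{(d+m)/2}\sqrt\Delta+K^{-b}L\big)\le C\big(Ln^{-s}+n^d\sqrt\Delta\big).
\]
The final bound also holds for $0<n<1$, by the trivial bound. Take $n=\min\{\kappa K^{1/c},(L/\sqrt\Delta)^{1/(s+d)}\}$. \qed

\paragraph{Proof of Theorem~\ref{thm:lp}, upper bounds.}
Dilate the supports into $\ball_\rho$, which changes only constants. Each $R_E$ is supported in the unit ball of $E$. The Sobolev inequality on unit balls of $E$, followed by Plancherel's theorem, gives
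\[
\sum_u\sup_{Q_u\cap E}|f|^2\le C\sum_{i\le m}\int_E|\nabla_E^if|^2\le C\int_ER_E^2 .
\]
Since $\Pi_E\le C$, Lemma~\ref{lem:obj} now gives $S_n^2\le C\varepsilon$ for every $n$.

Let $l$ range over powers of two. Set $R_1=R_{\le1}$ and $R_l=R_{\le l}-R_{\le l/2}$ for $l\ge2$. By \eqref{eq:jackson} and the trivial bound, $\|R_l\|_\infty\le Cl^{-s}$. Since $R$ has bounded support, every power of two $n$ satisfies
\[
\|R\|_p\le Cn^{-s}+\|R_{\le n}\|_p,\qquad R_{\le n}=\sum_{l\le n}R_l .
\]

\emph{The case $p\le p_*$.} It suffices to treat $p=p_*$. We use the standard pointwise interpolation argument for refined Sobolev inequalities. With $g=\max_{l\le n}l^{-c/2}|R_l|$,
\[
|R_{\le n}|\le\sum_l\min\{Cl^{-s},l^{c/2}g\}\le Cg^{2s/(2s+c)}=Cg^{2/p_*}.
\]
By Plancherel's theorem and \eqref{eq:s2}, for $n\le\kappa K^{1/c}$,
\[
\|R_{\le n}\|_{p_*}^{p_*}\le C\sum_{l\le n}l^{-c}\|R_l\|_2^2\le C\int_{\ball_n}\br\xi^{-c}|f|^2\le Ce^{Cn/T}\varepsilon+Cn^{-2b}.
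\]
As $\varepsilon^{1/p_*}=N^{-s}$ and $2b\ge sp_*$, we get
\begin{equation}\label{eq:crit}
\|R\|_{p_*}\le Cn^{-s}+Ce^{C_2n/T}N^{-s}.
\end{equation}
For the deterministic $W$ the exponential is absent. In that case, and also when $\varepsilon=0$, take $n\asymp K^{1/c}$.

Otherwise put $y=N/T$ and $\nu=\min\{\kappa K^{1/c},\frac s{2C_2}T\log(1+y)\}$. If $\nu<1$, use the trivial bound. If not, take $n\in(\nu/2,\nu]$. Since $\sqrt{1+y}\,\log(1+y)\le y$,
\[
e^{C_2n/T}N^{-s}\le(1+y)^{s/2}(Ty)^{-s}\le\big(T\log(1+y)\big)^{-s}.
\]
Thus \eqref{eq:crit} gives the upper bound in (c).

\emph{The case $p>p_*$.} The following works for both the Gaussian and the deterministic $W$. For finite $p$, choose $q\in(2,p)$ so close to $2$ that
\[
e_q:=-s(p-q)+q(d+c)/2-d<0 .
\]
This is possible because $e_2=c-s(p-2)<0$. For $p=\infty$, take $q=3$. Put $\varepsilon'=\varepsilon+K^{-2b}$, and apply \eqref{eq:st} with $t=q/(q-1)$. The H\"older and Hausdorff--Young inequalities give
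\begin{equation}\label{eq:hy}
\|R_l\|_v\le Cl^{(d+c)/2-d/v}\sqrt{\varepsilon'}\qquad(q\le v\le\infty,\ l\le\kappa K^{1/c}).
\end{equation}
Let $N_0=(\varepsilon')^{-1/(2s+d+c)}$, and let $n$ be the largest power of two not exceeding $\kappa K^{1/c}$. By \eqref{eq:hy} with $v=p$, the terms $\|R_l\|_p$ with $l\le\min(n,N_0)$ sum to at most $CN_0^{-s-d/p}$. For $N_0<l\le n$ and finite $p$,
\[
\|R_l\|_p^p\le\|R_l\|_\infty^{p-q}\|R_l\|_q^q\le Cl^{e_q}(\varepsilon')^{q/2}=C(l/N_0)^{e_q}N_0^{-sp-d}.
\]
These terms also sum to at most $CN_0^{-s-d/p}$. For $p=\infty$ the same follows from $\|R_l\|_\infty\le Cl^{-s}$. Hence $\|R\|_p\le CK^{-s/c}+C(\varepsilon')^{\alpha_p}$. Since $2b\alpha_p\ge s$, we may replace $\varepsilon'$ by $\varepsilon$. \qed

\subsection*{Optimality}

All but one of our examples perturb the uniform density. Let $R$ be real, smooth, of mean zero and supported in $\ball_{1/2}$, with $[R]_s\le C$. Take $\pg$ uniform on $\ball_1$ and $\px=\pg+aR$. For small $a$, these are densities bounded by $H$, and $[aR]_s\le1$. The marginals of $\pg$ are bounded below on $\ball_{1/2}$. By Lemma~\ref{lem:obj} and Plancherel's theorem, after decreasing $a$,
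\begin{equation}\label{eq:principle}
\frac1K\sum_k\int_{E_k}|f|^2\le C\varepsilon\quad\Longrightarrow\quad\err_p(W,\varepsilon)\ge a\|R\|_p .
\end{equation}
We also use that $\|R\|_p\ge a\|R\|_1$, and that $[R]_s\le C$ whenever $\|\nabla^iR\|_\infty\le Cn^{i-s}$ for some $n\ge1$ and all $i\le\lceil s\rceil$.

\paragraph{Proof of Theorem~\ref{thm:lp}(a), lower bound.}
Fix any $W$. We give three examples, the last two for $\varepsilon>0$.

\emph{An invisible residual.} Let $P$ be a real polynomial of degree at most $n$. Integrating monomials over fibres shows that the marginal of $P1_{\ball_1}$ on $E_k$ is $(1-|y|^2)_+^{c/2}$ times a polynomial of degree at most $n$ in $y$. The vanishing of all $K$ marginals thus imposes at most $K(n+1)^m$ linear conditions. For $n=\lceil CK^{1/c}\rceil$ with $C$ large, the solutions form a space $\mathcal U$ of dimension at least $n^d/(2\,d!)$.

We select an element by the vertex argument familiar from the theory of widths. View $P$ as a function of the first $d$ coordinates on the unit sphere of $\R^{d+1}$. By Bernstein's inequality on great circles, it is $n\|P\|_\infty$-Lipschitz in geodesic distance. If $\mathcal X$ is a maximal $1/(2n)$-separated subset of the sphere, it follows that $\|P\|_\infty\le2\max_{\mathcal X}|P|$. So $\{P\in\mathcal U:\max_{\mathcal X}|P|\le1\}$ is a bounded polytope. Let $P$ be a vertex.

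Then $\|P\|_\infty\le2$, and $|P|=1$ at no fewer than $\dim\mathcal U$ points of $\mathcal X$. On the disjoint open caps of radius $1/(4n)$ around these points, $|P|\ge\frac12$. The total area of the caps is bounded below by a constant. Discard an equatorial band whose area is half that constant, and project to $\R^d$. For a constant $\tau\in(0,\frac12)$, we obtain a set $S\subset\ball_{1-2\tau}$ with $\vol S\ge a$ on which $|P|\ge\frac12$. Moreover, $P$ is $Cn$-Lipschitz on $\ball_{1-\tau}$.

Convolve $P1_{\ball_1}$ with a standard mollifier of radius $a'/n$, and call the result $g$. For a small constant $a'$, we have $|g|\ge\frac14$ on $S$. Also $g$ is supported in $\ball_2$, has zero marginals, and satisfies $\|\nabla^ig\|_\infty\le C_in^i$. Applying \eqref{eq:principle} to $R(x)=n^{-s}g(4x)$ gives $\err_p(W,0)\ge aK^{-s/c}$.

\emph{A bump.} Fix a nonzero smooth $\psi$ of mean zero supported in $\ball_{1/2}$, and let $R(x)=h^s\psi(x/h)$ with $h\le1$. Then $\int_{E_k}|f|^2\le Ch^{2s+d+c}$ and $\|R\|_p=ah^{s+d/p}$. Taking $h^{2s+d+c}=\varepsilon$ gives $\err_p\ge a\varepsilon^{(s+d/p)/(2s+d+c)}$.

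\emph{A wave.} We use the classical Ehrenpreis cutoffs. Let $\chi_0$ be smooth, supported in $\ball_{3/8}$ and equal to $1$ on $\ball_{1/4}$. Let $\omega$ be a smooth probability density supported in $\ball_{1/8}$. For an integer $\ell\ge1$, let $\chi_\ell$ be $\chi_0$ convolved $\ell$ times with $\ell^d\omega(\ell\,\cdot)$. Then $\chi_\ell$ is supported in $\ball_{1/2}$, equals $1$ on $\ball_{1/8}$, and has derivatives of each order bounded uniformly in $\ell$. Choose $C_3\ge1$ with $|\widehat\omega(\xi)|\le1/e$ for $|\xi|\ge C_3$. For all $\ell\ge0$,
\[
|\widehat\chi_\ell(\xi)|\le e^{-\ell}|\widehat\chi_0(\xi)|\qquad\text{when }|\xi|\ge C_3\ell .
\]
For a unit vector $\theta$ and $n\ge1$, set
\[
R(x)=n^{-s-1}\,\theta\cdot\nabla\big(\chi_\ell(x)\sin(n\theta\cdot x)\big).
\]
This has mean zero and $[R]_s\le C$. It equals $n^{-s}\cos(n\theta\cdot x)$ on $\ball_{1/8}$, so $\|R\|_1\ge an^{-s}$. Furthermore,
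\[
|f(\xi)|\le n^{-s}\sum_\pm\br{\xi\pm n\theta}\,|\widehat\chi_\ell(\xi\pm n\theta)| .
\]
Write $\delta_k=\dist(\theta,E_k)$. Since $\widehat\chi_0$ decays rapidly,
\begin{equation}\label{eq:wave}
\int_{E_k}|f|^2\le Cn^{-2s}e^{-2\ell}(1+n\delta_k)^{-c-1}\qquad\text{whenever }n\delta_k\ge C_3\ell .
\end{equation}
Now take $\ell=0$ and $n=N$. By \eqref{eq:slab}, the mean of $(1+n\delta_k)^{-c-1}$ over $\theta$ is at most $Cn^{-c}$. Hence some $\theta$ makes the average of \eqref{eq:wave} over $k$ at most $CN^{-2s-c}=C\varepsilon$. This gives $\err_p\ge aN^{-s}=a\varepsilon^{s/(2s+c)}$.

The three examples prove the lower bound in (a), and hence the one in (b). \qed

\paragraph{Proof of Theorem~\ref{thm:lp}(c), lower bound.}
We first find a hole. We claim that for a constant $a_1\in(0,1)$, with probability at least $1-K^{-A-1}$, some unit vector $\theta$ satisfies
\begin{equation}\label{eq:hole}
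\min_k\delta_k\ge a_1/T,\qquad\sum_k(1+T\delta_k)^{-c-1}\le C\log K .
\end{equation}
By \eqref{eq:slab}, we can choose $a_1$ so that $\pi_0:=\Pr(\delta_k<a_1/T)\le(\log K)/(16K)$. Let $\Theta$ be the normalized measure of the set of $\theta$ satisfying the first condition. Then $\E\Theta=(1-\pi_0)^K\ge K^{-1/8}$. Replacing one subspace changes $\Theta$ by at most $\pi_0$. By McDiarmid's inequality, $\Theta>\frac12K^{-1/8}$ except with probability $\exp(-K^{3/4}/\log^2K)$.

For fixed $\theta$, the summands in \eqref{eq:hole} are independent, lie in $[0,1]$, and have mean at most $C_4T^{-c}=C_4(\log K)/K$. Since $e^x\le1+2x$ on $[0,1]$, the exponential of their sum has mean at most $K^{2C_4}$. So the sum exceeds $(2C_4+A+2)\log K$ with probability at most $K^{-A-2}$. By Fubini's theorem and Markov's inequality, the $\theta$ for which this happens have measure below $\frac12K^{-1/8}$, except with probability $2K^{-A-15/8}$. This proves the claim for large $K$.

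The term $K^{-s/c}$ comes from (a), which settles $\varepsilon=0$. If $N\le T$, then $T\log(1+N/T)\ge N\log2$, so (a) again suffices. If $y=N/T>1$, use the wave with $\theta$ as in \eqref{eq:hole} and
\[
\ell=\lceil(2s+c)\log(1+y)\rceil,\qquad n=C_3\ell T/a_1 .
\]
Then $T\le n\le CT\log(1+y)$, and $n\delta_k\ge C_3\ell$ for all $k$. By \eqref{eq:wave} and \eqref{eq:hole},
\[
\frac1K\sum_k\int_{E_k}|f|^2\le CT^{-2s}y^{-2s-c}\,\frac{\log K}K=C(Ty)^{-2s-c}=C\varepsilon .
\]
Thus $\err_p\ge an^{-s}\ge a(T\log(1+y))^{-s}$. The events used for the upper and lower bounds do not depend on $\varepsilon$, and together they fail with probability at most $2K^{-A-1}\le K^{-A}$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}, lower bound.}
The invisible residual gives the term $K^{-s/c}$. For the other term, let $\pg$ be uniform on $\ball_h$ with $h\le1$. Let $\px=\pg+R$, where $R(x)=ah^s\psi(x/h)$ and $\psi$ is the bump above. For small $a$, this is a density and $[R]_s\le1$. Lemma~\ref{lem:obj} and the Cauchy--Schwarz inequality on fibres give
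\[
\Delta_k\le\int_{\ball_h}R^2/\pg\le h^{2s+2d},
\]
again for small $a$. Take $h^{2s+2d}=\varepsilon$, and use whichever of the two examples has the larger error. \qed

\subsection*{Consistency}

\paragraph{Proof of Proposition~\ref{prop:exact}.}
Assume that the supports lie in $\ball_1$. Let $n$ be the largest integer with $\binom{n+c}c\le K$. Then $K<(e(n+1+c)/c)^c$, so $n+d\ge cK^{1/c}/e$.

Choose $y_1,\dots,y_K\in\R^c$ such that no nonzero polynomial of degree at most $n$ vanishes at all of them. Put $E_k=\R^{m-1}\oplus\R(1,y_k)$. A homogeneous $P$ of degree at most $n$ that vanishes on these subspaces satisfies $P(v,1,y)=0$ for all $v,y$, and so $P=0$. Injectivity of $P\mapsto(P\circ W_k)_k$ in a given degree means that some minor, a polynomial in the entries of $W$, is nonzero. It holds for one $W$, and therefore for almost every $W$. If $\Delta=0$, each homogeneous Taylor term of $f$ at the origin vanishes on every $E_k$. Hence $R$ is orthogonal to all polynomials of degree at most $n$.

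We test $R$ against a Jackson kernel. Let $i=1+2\lfloor n/(4d+4)\rfloor$, so that $i\ge(n+d)/(7d)$. For $y\in\ball_2$, put $v=i|y|/2$ and
\[
J(y)=\Big(\frac{\sin(i\arcsin(|y|/2))}v\Big)^{2d+2}.
\]
Since $i$ is odd, $J$ is a nonnegative polynomial of degree $(2d+2)(i-1)\le n$. We have $J\le v^{-2d-2}$, and $J\ge(2/\pi)^{2d+2}$ for $v\le1$. Also
\[
\int_4^\infty v\cdot v^{-2d-2}\,v^{d-1}dv=\frac{4^{-d-1}}{d+1}\le\int_0^1(2/\pi)^{2d+2}v^{d-1}dv .
\]
So the mean of $v$ under the weight $J$ on $\ball_2$ is at most $5$. For $x\in\ball_1$ we have $\int_{\ball_2}R(x+y)J(y)\,dy=0$. It follows that
\[
|R(x)|\le10[R]_1/i\le70e\,(d/c)[R]_1K^{-1/c}\le200\,(d/c)[R]_1K^{-1/c}.
\]

For the last assertion, take $m=d-1$, fix $K$, and let $d\to\infty$. With probability tending to one, the matrix of unit normals $v_1,\dots,v_K$ to the $E_k$ has all singular values in $[\frac12,2]$. Put $h=1/(8\sqrt K)$ and
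\[
R(x)=\sum_{\sigma\in\{\pm1\}^K}\sigma_1\cdots\sigma_K\Big(h-\Big|x-2h\sum_k\sigma_kv_k\Big|\Big)_+ .
\]
The supports of the summands lie in $\ball_1$ and have disjoint interiors, so $[R]_1=1$ and $\|R\|_\infty=h$. Pairing terms that differ only in $\sigma_k$ shows that the marginal on $E_k$ vanishes. Adding a small multiple of $R$ to the uniform density shows that the constant must be at least $Kh=\sqrt K/8$, which is unbounded. \qed

\end{document}
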